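\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\Oh{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Two-sided estimates for the Cholesky factors of singularly perturbed difference schemes on uniform and layer-adapted meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The five-point discretisation of $-\eps^2\Delta u+bu=f$ on the unit square has a Cholesky factor whose fill-in can be small enough to underflow. Nhan and Madden found the order of each fill-in entry on a uniform mesh of width $h\gg\eps$. For the natural ordering and exact arithmetic, we estimate every entry from above and below on an arbitrary tensor-product mesh, for all $\eps$, when $b=b_1(x)+b_2(y)\ge0$. The constants depend only on ratios of adjacent mesh widths in $y$. They are absolute if those widths first increase and then decrease, as on a Shishkin mesh. For a uniform mesh and constant $b$ we obtain a closed form. It shows that, for $b=1$ and $\eps\le h$, the earlier formula holds with the same constants for all entries precisely when $\eps h^{-3/2}$ is bounded. We also give bounds for non-separable $b$, and an asymptotic count of the very small entries on Shishkin meshes with $N\le1/\eps$ intervals in each direction.
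\end{abstract}

\section{Introduction}

Our subject is the direct solution of difference equations for the reaction-diffusion problem
\[
-\eps^2\Delta u+b(x,y)u=f\quad\text{in }(0,1)^2,
\]
with Dirichlet boundary conditions, $\eps>0$ and $b\ge0$. Take meshes $0=x_0<\dots<x_N=1$ and $0=y_0<\dots<y_N=1$. Put $m=N-1$, $h_i=x_i-x_{i-1}$, $k_j=y_j-y_{j-1}$, $\bar h_i=(h_i+h_{i+1})/2$ and $\bar k_j=(k_j+k_{j+1})/2$. The symmetrised five-point matrix $A$ acts on mesh functions vanishing on the boundary by
\begin{multline*}
(AU)_{ij}=\eps^2\bar k_j\Big(\frac{U_{ij}-U_{i-1,j}}{h_i}+\frac{U_{ij}-U_{i+1,j}}{h_{i+1}}\Big)\\
+\eps^2\bar h_i\Big(\frac{U_{ij}-U_{i,j-1}}{k_j}+\frac{U_{ij}-U_{i,j+1}}{k_{j+1}}\Big)+\bar h_i\bar k_jb(x_i,y_j)U_{ij}.
\end{multline*}
We give node $(i,j)$ the number $i+(j-1)m$, and write $A=LL^T$ with $L$ lower triangular. Entries $a(\cdot,\cdot)$ of $A$ and $l(\cdot,\cdot)$ of $L$ are indexed by nodes. The off-diagonal entries inside the band in column $v=(i,j)$ have magnitudes
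\[
P_t=|l((t,j+1),v)|\quad(t\le i,\ j<m),\qquad Q_t=|l((t,j),v)|\quad(t>i).
\]
Set $n=|t-i|$. The fill-in consists of the $P_t$ with $n\ge1$, whose \emph{level} is $\ell=n$, and the $Q_t$ with $n\ge2$ and $j\ge2$, whose level is $\ell=n+1$.

MacLachlan and Madden \cite{MM} noticed that, for small $\eps$, subnormal numbers in $L$ slow down the factorisation considerably. Nhan and Madden \cite[Thm.~1]{NM} then showed that, on a uniform mesh of width $h$ with $\delta=\eps/h\ll1$ and $b\ge\beta^2>0$, an entry of level $\ell$ has the order
\begin{equation}\label{eq:old}
\delta^{2(\ell+1)}h.
\end{equation}
Their induction does not follow the dependence of the constants on $\ell$. This dependence matters, because $\ell$ ranges up to $N-1$. For example, with $b=1$, $N=512$ and $\eps=10^{-3}$, the value of \eqref{eq:old} never falls below the smallest normal double precision number, $2^{-1022}$. Yet more than six million computed entries do so in \cite[Table~1]{NM}, and this is the slowest case in that table. For Shishkin meshes, \cite[\S2.3]{NM} reports experiments and leaves the anisotropic edge layers unanalysed. The later paper \cite{NM2} treats conditioning and incomplete factorisation on such meshes.

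General decay results give upper bounds. See \cite{DMS} for inverses of banded matrices, \cite{KSW} for triangular factors, and \cite{BS,CSV} for inverses and functions of Kronecker sums; \cite{CSV} also bounds the inverse Cholesky factor. Sharp asymptotics are known for the Green function of the whole lattice \cite{MS}. We know of no earlier two-sided estimate for $L$ that is uniform in the level, the mesh and $\eps$.

We prove such an estimate for separable $b$ (Theorem~\ref{thm:main}). Its constant is controlled by the ratios $k_{j+1}/k_j$, and is absolute when the $k_j$ first increase and then decrease. Nothing is assumed about the mesh in $x$. Section~\ref{sec:block} contains the preparations, which use standard block elimination and separation of variables (see, e.g., \cite{Meurant}). Section~\ref{sec:mag} writes a column of $L$ as a positive combination of one-dimensional solutions and estimates the coefficients. This step has a translation-invariant counterpart in the Wiener--Hopf theory of L\'evy processes, for which see Kwa\'snicki, Ma{\l}ecki and Ryznar \cite[Props.~2.1 and 4.5]{KMR}. Their explicit factorisation is unavailable on a general mesh, and we use comparison functions instead.

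In Section~\ref{sec:uniform} we turn to uniform meshes. We give a closed form for constant $b$ and every $\eps$, and a product formula for small $\delta$ when $\ln b$ is Lipschitz in $y$. Section~\ref{sec:shishkin} deals with Shishkin meshes for $\eps\le1/N$, including their edge layers. All results concern the exact factor.

We write $X\lesssim Y$ if $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Inequalities between vectors are entrywise, $\one$ is the vector of ones, and $[t=i]$ is $1$ if $t=i$ and $0$ otherwise. Monotonicity is meant in the weak sense.

\section{Cholesky factorisation on a tensor-product mesh}

\subsection{The block structure of the factor}\label{sec:block}

We often use the discrete maximum principle: a symmetric positive definite matrix with non-positive off-diagonal entries has a non-negative inverse, which decreases entrywise when the diagonal is increased.

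Fix $v=(i,j)$. Let $V$ be the mesh function with $V(v)=1$, with $V=0$ at the nodes after $v$, and with $AV=0$ at the nodes before $v$. Since $A\one\ge0$, we have $0\le V\le1$. The vector $L^{-T}e_v$ vanishes after $v$, and $AL^{-T}e_v=Le_v$ vanishes before $v$. Hence $L^{-T}e_v=V/l(v,v)$, and
\begin{equation}\label{eq:column}
l(v',v)=(AV)(v')\big/\sqrt{(AV)(v)}.
\end{equation}

\begin{lemma}\label{lem:mono}
If $b$ is increased, then every off-diagonal entry of $L$ decreases in magnitude.
\end{lemma}
\begin{proof}
The function $V$ decreases, and the off-diagonal entries of $A$ are unchanged. So $|(AV)(v')|$ decreases for $v'$ after $v$, while $(AV)(v)$ increases.
\end{proof}

From here to the end of Section~\ref{sec:mag}, let $b=b_1(x)+b_2(y)$ with $b_1,b_2\ge0$. Every non-negative separable function has this form. Define $m\times m$ matrices by $M=\operatorname{diag}(\bar h_t)$ and
\[
(Kf)_t=\frac{f_t-f_{t-1}}{h_t}+\frac{f_t-f_{t+1}}{h_{t+1}}+\frac{\bar h_tb_1(x_t)}{\eps^2}f_t,\qquad f_0=f_N=0.
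\]
Define $M'$ and $K'$ in the same way from the mesh in $y$ and from $b_2$. Then $A=\eps^2(M'\otimes K+K'\otimes M)$. For $s\ge0$ put $R_s=(K+sM)^{-1}$. Because $K\one\ge0$,
\begin{equation}\label{eq:sub}
R_s\ge0,\qquad sR_sM\one\le\one.
\end{equation}

\paragraph{The vertical direction.}
Let $K'_j$ and $M'_j$ be the leading $j\times j$ blocks of $K'$ and $M'$. Let $0<\lambda_{j,1}<\dots<\lambda_{j,j}$ be the eigenvalues of $K_j'\psi=\lambda M_j'\psi$, with $M'_j$-orthonormal eigenvectors $\psi_r$. Put $w_{j,r}=\psi_r(j)^2$, so that $\sum_r\bar k_jw_{j,r}=1$. The last pivot $F_j(s)$ of $K_j'+sM_j'$ satisfies
\begin{equation}\label{eq:F}
\frac1{F_j(s)}=\sum_{r=1}^j\frac{w_{j,r}}{s+\lambda_{j,r}},\qquad
F_j(s)=K'(j,j)+\bar k_js-\frac1{k_j^2F_{j-1}(s)},
\end{equation}
where the final term is absent for $j=1$. By induction,
\begin{equation}\label{eq:F0}
1/k_{j+1}+\bar k_jb_2(y_j)/\eps^2\le F_j(0)\le K'(j,j).
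\end{equation}
With $j$ fixed, write $\bar k=\bar k_j$, $\lambda_r=\lambda_{j,r}$, $w_r=w_{j,r}$ and
\[
\alpha=\frac{F_j(0)}{\bar k},\qquad \nu_r=\lambda_{j-1,r},\qquad \omega_r=\frac{w_{j-1,r}}{k_j^2\nu_r},\qquad
\chi=\chi_j=1+\frac1{\bar k}\sum_{r=1}^{j-1}\frac{\omega_r}{\max(\alpha,\nu_r)}.
\]
Then \eqref{eq:F} gives $F_j(s)=\bar k(s+\alpha)+\sum_r\omega_rs/(s+\nu_r)$. Since $s/(s+\nu)\le(s+\alpha)/\max(\alpha,\nu)$,
\begin{equation}\label{eq:Fcomp}
\bar k(s+\alpha)\le F_j(s)\le\chi\bar k(s+\alpha),\qquad s\ge0.
\end{equation}

The constants in our estimates will depend on $\chi_j$ alone. Call the mesh in $y$ \emph{unimodal} if $k_1\le\dots\le k_J\ge\dots\ge k_N$ for some $J$. Uniform and Shishkin meshes are unimodal. So is any mesh, such as Bakhvalov's, whose generating function is first convex and then concave.

\begin{lemma}\label{lem:chi}
We have $\chi_j\le1+k_{j+1}/k_j$. If the mesh in $y$ is unimodal, then $\chi_j\le9$ for all $j$. If it is uniform, of width $h$, and $b_2\ge\beta^2>0$, then $\chi_j\le1+\delta^4/\beta^4$, where $\delta=\eps/h$.
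\end{lemma}
\begin{proof}
As $\chi_1=1$, let $j\ge2$. Then
\[
\chi_j-1\le\frac{\sum_r\omega_r}{\bar k\alpha}=\frac1{k_j^2F_{j-1}(0)F_j(0)},
\]
and \eqref{eq:F0} gives the first and third claims.

For the second, it remains to treat the case where $k_t\le k:=k_{j+1}$ for all $t\le j$. Let $z^s=k_j^{-1}(K'_{j-1}+sM'_{j-1})^{-1}e_{j-1}$, so that $0\le z^s\le\one$. Expansion in eigenvectors gives
\[
\chi_j-1\le\frac2{\bar k}\sum_r\frac{\omega_r}{\alpha+\nu_r}=\frac2{\bar k}(z^0)^TM'_{j-1}z^\alpha\le\frac2{\bar k}\sum_{t<j}\bar k_tz^\alpha_t.
\]
Put $Y_t=y_j-y_t$. Then $K'_{j-1}Y\ge0$ and $Y^T(K'_{j-1}+\alpha M'_{j-1})z^\alpha=1$, whence $\sum_{t<j}\bar k_tY_tz_t^\alpha\le1/\alpha$. By \eqref{eq:F0}, $1/\alpha\le\bar kk$. Separating the indices with $Y_t\le k$ from the others, we obtain $\sum_{t<j}\bar k_tz_t^\alpha\le\frac32k+\bar k\le4\bar k$.
\end{proof}

\paragraph{The horizontal direction.}
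With $i$ fixed, let $\phi^s$ be the multiple of $R_se_i$ with $\phi_i^s=1$, and set $\phi^s_0=\phi^s_N=0$. Then $0<\phi_t^s\le1$ for $1\le t\le m$, and $\phi^s_t$ decreases with $s$. Define
\begin{gather*}
c^-(s)=\frac{1-\phi^s_{i-1}}{h_i}+\bar h_i\Big(s+\frac{b_1(x_i)}{\eps^2}\Big),\qquad c^+(s)=\frac{1-\phi^s_{i+1}}{h_{i+1}},\qquad c=c^-+c^+,\\
I(s,\nu)=\sum_{t\le i}\bar h_t\phi_t^s\phi_t^\nu,\qquad G(s)=c^-(\alpha)+c^+(s),\qquad D=c^-(\alpha)+\frac1{h_{i+1}}.
\end{gather*}
Thus $(K+sM)\phi^s=c(s)e_i$, and $c^-$ is increasing. For $t\le i$, column $t$ of $R_s$ solves the homogeneous equations at all indices above $i$, so it is proportional to $\phi^s$ from index $i$ onwards. By symmetry,
\begin{equation}\label{eq:R}
R_s(t,t')=\phi_t^s\phi_{t'}^s/c(s),\qquad t\le i\le t'.
\end{equation}

Let $K^-$ and $M^-$ be the leading $i\times i$ blocks of $K$ and $M$, with $1/h_{i+1}$ subtracted from the last diagonal entry of $K^-$. This matrix is positive definite, $K^-\one\ge0$, and $(K^-+sM^-)\phi^s=c^-(s)e_i$ on $\{1,\dots,i\}$. Summing these equations gives
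\begin{equation}\label{eq:mass}
s\sum_{t\le i}\bar h_t\phi_t^s\le c^-(s).
\end{equation}
Expanding instead in the eigenvectors of $(K^-,M^-)$, with eigenvalues $\xi_r>0$, gives
\[
I(s,\nu)=c^-(s)c^-(\nu)\sum_r\frac{\gamma_r}{(s+\xi_r)(\nu+\xi_r)},\qquad\gamma_r\ge0.
\]
From this and the monotonicity of $\phi^s$,
\begin{equation}\label{eq:Imono}
I(s,\nu)\text{ decreases with }s,\qquad sI(s,\nu)/c^-(s)\text{ increases with }s.
\end{equation}

\paragraph{Block elimination.}
Let $\eps^2S_j$ be the diagonal block left on mesh line $j$ when lines $1,\dots,j-1$ have been eliminated, and write $S=S_j$. The inverse of $M_j'\otimes K+K_j'\otimes M$ is $\sum_r\psi_r\psi_r^T\otimes R_{\lambda_r}$, and $S^{-1}$ is its last diagonal block. Also $S_j=\bar kK+K'(j,j)M-k_j^{-2}MS_{j-1}^{-1}M$. Therefore
\begin{equation}\label{eq:S}
S^{-1}=\sum_rw_rR_{\lambda_r},\qquad S=\bar k(K+\alpha M)+\sum_r\omega_rB_{\nu_r},
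\end{equation}
where
\[
B_\nu=M-\nu MR_\nu M=MR_\nu K.
\]
The off-diagonal entries of $B_\nu$ are non-positive.

Let $p$ be the restriction of $V$ to line $j$, and put $\sigma=Sp$ and $d=\sigma_i$. Then $0\le p\le\one$, $p_i=1$, $p_t=0$ for $t>i$, and $\sigma_t=0$ for $t<i$. Formula \eqref{eq:column} becomes
\begin{equation}\label{eq:entries}
l(v,v)=\eps\sqrt d,\qquad P_t=\frac{\eps\bar h_tp_t}{k_{j+1}\sqrt d},\qquad Q_t=-\frac{\eps\sigma_t}{\sqrt d}.
\end{equation}

\subsection{The magnitude of the fill-in entries}\label{sec:mag}

We estimate $d$, $p$ and $\sigma$ in turn. The number $d$ is the minimum of $f^TSf$ over vectors with $f_i=1$ and $f_t=0$ for $t>i$. The corresponding minimum for $K+\alpha M$ is $D$. Since $S=M^{1/2}F_j(M^{-1/2}KM^{-1/2})M^{1/2}$, it follows from \eqref{eq:Fcomp} that
\begin{equation}\label{eq:d}
\bar kD\le d\le\chi\bar kD.
\end{equation}

Next, insert \eqref{eq:S} and \eqref{eq:R} into $p=S^{-1}\sigma$. As $\sigma_t=0$ for $t<i$, we get
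\begin{equation}\label{eq:p}
p_t=\sum_rw_r\frac{\Phi(\lambda_r)}{c(\lambda_r)}\phi_t^{\lambda_r}\quad(t\le i),\qquad\text{where }\Phi(s)=\sigma^T\phi^s.
\end{equation}
All the dependence on $t$ is now explicit. The following lemma determines the unknown coefficients up to the factor $\chi$, and shows that no cancellation occurs.

\begin{lemma}\label{lem:key}
For every $s\ge0$, we have $\chi^{-1}\bar kG(s)\le\Phi(s)\le\chi\bar kG(s)$.
\end{lemma}
\begin{proof}
Write $G=G(s)$. Since $\sigma_t=0$ for $t<i$, we have $\Phi(s)=p^TSf$ for \emph{every} vector $f$ that agrees with $\phi^s$ at the indices $t\ge i$. We make one choice for each bound.

\emph{Upper bound.} Let $f_t=\phi_t^\alpha$ for $t\le i$ and $f_t=\phi_t^s$ for $t\ge i$. Then
\begin{equation}\label{eq:f}
((K+\alpha M)f)_t=G\,[t=i]\quad(t\le i),\qquad (Kf)_t\le0\quad(t>i).
\end{equation}
In particular $p^T(K+\alpha M)f=G$ and $Kf\le Ge_i$. By \eqref{eq:sub},
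\[
p^TB_\nu f=p^TMR_\nu Kf\le G\,\one^TMR_\nu e_i\le G/\nu.
\]
Also $B_\nu f\le Mf$, so \eqref{eq:mass} gives
\[
p^TB_\nu f\le\sum_{t\le i}\bar h_t\phi_t^\alpha\le G/\alpha.
\]
Hence $\Phi(s)\le\bar kG+G\sum_r\omega_r/\max(\alpha,\nu_r)=\chi\bar kG$.

\emph{Lower bound.} Let $f^1_t=1$ for $t\le i$ and $f^1_t=\phi_t^s$ for $t\ge i$. Put $\theta=1/\chi$ and $g=(1-\theta)f^1+\theta f$. For $t\le i$, the vector $f^1$ attains its maximum at $t$, so $(Kf^1)_t\ge0$. Together with \eqref{eq:f}, this gives
\begin{equation}\label{eq:g1}
((K+\alpha M)g)_t\ge(1-\theta)\alpha\bar h_t+\theta G\,[t=i],\qquad t\le i.
\end{equation}
We claim that
\begin{equation}\label{eq:g2}
(B_\nu g)_t\ge-\theta\bar h_t\min(1,\alpha/\nu),\qquad t\le i.
\end{equation}
First, $g\le\one$ and $g_t\ge1-\theta$, so \eqref{eq:sub} gives $(B_\nu g)_t\ge\bar h_t(g_t-1)\ge-\theta\bar h_t$. Second, let $\hat g$ be $g$ with all entries after the $i$th raised to $1$. For $t\ge i$ we have $(K\hat g)_t\ge0$. For $t<i$,
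\[
(K\hat g)_t=(1-\theta)(K\one)_t-\theta\alpha\bar h_t\phi_t^\alpha\ge-\theta\alpha\bar h_t.
\]
Thus $B_\nu\hat g=MR_\nu K\hat g\ge-\theta(\alpha/\nu)M\one$. The off-diagonal entries of $B_\nu$ are non-positive, so $(B_\nu g)_t\ge(B_\nu\hat g)_t$ for $t\le i$. This proves \eqref{eq:g2}.

Combining \eqref{eq:S}, \eqref{eq:g1} and \eqref{eq:g2}, we find for $t\le i$ that
\[
(Sg)_t\ge\theta\bar kG\,[t=i]+\bar k\alpha\bar h_t\big(1-\theta-\theta(\chi-1)\big)=\theta\bar kG\,[t=i].
\]
Therefore $\Phi(s)=p^TSg\ge\theta\bar kG$.
\end{proof}

Finally, for $t>i$, equations \eqref{eq:S} and \eqref{eq:R} give
\begin{equation}\label{eq:sigma}
-\sigma_t=\frac{\bar k}{h_{i+1}}[t=i+1]+\bar h_t\sum_r\omega_r\nu_r\frac{\Psi(\nu_r)}{c(\nu_r)}\phi_t^{\nu_r},\qquad\text{where }\Psi(\nu)=p^TM\phi^\nu.
\end{equation}

\begin{lemma}\label{lem:Psi}
Let $\eta=\sqrt{1-1/\chi}$. Then $\chi^{-1}(1-\eta)I(\alpha,\nu)\le\Psi(\nu)\le\chi(1+\eta)I(\alpha,\nu)$.
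\end{lemma}
\begin{proof}
By \eqref{eq:p} and Lemma~\ref{lem:key}, $\Psi(\nu)$ is within a factor $\chi$ of $\sum_r\bar kw_rJ(\lambda_r)$, where $J(s)=G(s)I(s,\nu)/c(s)$. The ratio $G(s)/c(s)$ lies between $1$ and $c^-(\alpha)/c^-(s)$. For $s\ge\alpha$, \eqref{eq:Imono} therefore gives
\[
\frac\alpha sI(\alpha,\nu)\le\frac{c^-(\alpha)}{c^-(s)}I(s,\nu)\le J(s)\le I(s,\nu)\le I(\alpha,\nu).
\]
For $s\le\alpha$ all four inequalities are reversed. So $J(\lambda_r)/I(\alpha,\nu)$ lies between $1$ and $X_r=\alpha/\lambda_r$.

Let $\langle\cdot\rangle$ denote the average with weights $\bar kw_r$. By \eqref{eq:F} and \eqref{eq:Fcomp}, $\langle X\rangle=1$ and $\langle X/(1+X)\rangle=\bar k\alpha/F_j(\alpha)\ge1/(2\chi)$. Consequently
\[
\Big\langle\frac{(X-1)^2}{1+X}\Big\rangle=\Big\langle1+X-\frac{4X}{1+X}\Big\rangle\le2\eta^2,
\]
and the Cauchy--Schwarz inequality gives $\langle|X-1|\rangle\le2\eta$. Hence $\langle\max(1,X)\rangle\le1+\eta$ and $\langle\min(1,X)\rangle\ge1-\eta$.
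\end{proof}

Substitute \eqref{eq:d}, \eqref{eq:p}, \eqref{eq:sigma} and the last two lemmas into \eqref{eq:entries}, and note that $1-\eta=1/(\chi(1+\eta))$. With Lemma~\ref{lem:chi}, this proves our main result.

\begin{theorem}\label{thm:main}
Let the tensor-product mesh and $\eps>0$ be arbitrary, and let $b=b_1(x)+b_2(y)$ with $b_1,b_2\ge0$. For the column $v=(i,j)$ of $L$, define
\begin{align*}
\widetilde P_t&=\frac{\eps\bar h_t}{k_{j+1}}\sqrt{\frac{\bar k_j}{D}}\ \sum_{r=1}^jw_{j,r}\frac{G(\lambda_{j,r})}{c(\lambda_{j,r})}\,\phi_t^{\lambda_{j,r}},\\
\widetilde Q_t&=\frac{\eps}{\sqrt{\bar k_jD}}\bigg(\frac{\bar k_j}{h_{i+1}}[t=i+1]+\frac{\bar h_t}{k_j^2}\sum_{r=1}^{j-1}w_{j-1,r}\frac{I(\alpha,\lambda_{j-1,r})}{c(\lambda_{j-1,r})}\,\phi_t^{\lambda_{j-1,r}}\bigg),
\end{align*}
and $\Gamma_j=\chi_j^{5/2}\big(1+\sqrt{1-1/\chi_j}\,\big)$. Then $1\le l(v,v)^2/(\eps^2\bar k_jD)\le\chi_j$, and
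\[
\Gamma_j^{-1}\widetilde P_t\le P_t\le\Gamma_j\widetilde P_t,\qquad\Gamma_j^{-1}\widetilde Q_t\le Q_t\le\Gamma_j\widetilde Q_t.
\]
Here $\Gamma_j\le2(1+k_{j+1}/k_j)^{5/2}$ always. Moreover, $\Gamma_j\le486$ if the mesh in $y$ is unimodal, and $\Gamma_j<10$ if it is uniform. In the uniform case with $b_2\ge\beta^2>0$, we have $\Gamma_j=1+\Oh(\delta^2/\beta^2)$ as $\delta/\beta\to0$, uniformly in $N$ and $j$.
\end{theorem}

Every term in $\widetilde P_t$ and $\widetilde Q_t$ is non-negative and is defined by one-dimensional tridiagonal problems. If $b\ge\beta^2$, we can move a constant from $b_1$ to $b_2$ to arrange that $b_2\ge\beta^2$ on the mesh. So, for separable $b$ in the regime of \cite{NM}, the theorem gives all entries with relative error $\Oh(\delta^2)$, whatever their level. For arbitrary $b\ge0$, Lemma~\ref{lem:mono} gives upper and lower bounds from any non-negative separable minorant and majorant.

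\subsection{Uniform meshes}\label{sec:uniform}

Let all mesh widths equal $h=1/N$. We begin with constant $b\ge0$, and put $\mu=bh^2/\eps^2$. For $1\le j\le m$ and $1\le t\le t'\le m$, with $n=t'-t$, define $\kappa>0$, $q$ and $\tau$ by
\[
2\cosh\kappa=4+\mu-2\cos\frac\pi{j+1},\qquad q=\sinh\kappa+\frac1{n+1},\qquad\tau=\min\Big\{1,\ \frac1j+\sqrt{\frac q{n+1}}\Big\}.
\]
Set $E_0=0$ and
\[
E_j(t,t')=\frac{\tau^3}q\,\min(1,tq)\,\min\big(1,(N-t')q\big)\,e^{-n\kappa}.
\]

\begin{theorem}\label{thm:uniform}
On a uniform mesh with constant $b\ge0$, for all $\eps>0$, all $N$ and all columns $(i,j)$,
\[
P_t\asymp\eps\sqrt{1+\mu}\;E_j(t,i),\qquad Q_t\asymp\frac\eps{\sqrt{1+\mu}}\big([t=i+1]+E_{j-1}(i,t)\big).
\]
\end{theorem}
\begin{proof}
Take $b_1=0$. By \eqref{eq:F0}, $1+\mu\le h^2\alpha\le2+\mu$. Hence $hD\asymp hG(s)\asymp1+\mu$, and \eqref{eq:mass} gives $h\le I(\alpha,\nu)\le2h$. By Theorem~\ref{thm:main}, \eqref{eq:R} and \eqref{eq:S}, it suffices to prove that $S_j^{-1}(t,t')\asymp E_j(t,t')$.

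Let $2\cosh\kappa(\theta)=4+\mu-2\cos\theta$, and put $\theta_r=r\pi/(j+1)$, $\kappa_r=\kappa(\theta_r)$ and $s_r=\sinh\kappa_r$. Thus $\kappa_1=\kappa$. The vertical eigenvectors are sine vectors, and \eqref{eq:S} reads
\[
S_j^{-1}(t,t')=\sum_{r=1}^j\frac{2\sin^2\theta_r}{j+1}\,\frac{\sinh(t\kappa_r)\sinh((N-t')\kappa_r)}{\sinh\kappa_r\,\sinh(N\kappa_r)}.
\]
On $[0,\pi]$ we have $\sinh\kappa(\theta)\asymp\mu+\sqrt\mu+\theta$. It follows that $s_1\gtrsim1/j$, that $N\kappa_r\gtrsim1$, and that $\sinh\kappa(\theta)\asymp s_1+\theta$ for $\theta\ge\theta_1$. Using $\sinh z\asymp e^z\min(1,z)$, we obtain
\begin{equation}\label{eq:sum}
S_j^{-1}(t,t')\asymp\frac{e^{-n\kappa}}j\sum_{r=1}^j\sin^2\theta_r\;e^{-n(\kappa_r-\kappa_1)}Z(s_r),\qquad Z(s)=\frac{\min(1,ts)\min(1,(N-t')s)}s.
\end{equation}

Put $\tau_0=\sqrt{q/(n+1)}$, so that $1/(n+1)\le\tau_0\le q$. Then $\tau\ge1/j$ and $s_1+\tau\asymp q$. Since $Z(s)/Z(s')\le\max(s/s',s'/s)$,
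\begin{equation}\label{eq:Z}
\min(u_r,1/u_r)\lesssim Z(s_r)/Z(q)\lesssim\max(u_r,1/u_r),\qquad u_r=\theta_r/\tau.
\end{equation}
For $r\ge2$ we have $\kappa_r-\kappa_1\asymp\theta_r^2/(s_1+\theta_r)$. Here the upper bound comes from $\kappa'(\theta)=\sin\theta/\sinh\kappa(\theta)$, and the lower bound from $s_r(\kappa_r-\kappa_1)\ge\cos\theta_1-\cos\theta_r\gtrsim\theta_r^2$. Let $\zeta(\theta)=(n+1)\theta^2/(s_1+\theta)$. As $\theta_r^2/(s_1+\theta_r)\le\pi$, there are absolute constants $c_0,C>0$ such that
\begin{equation}\label{eq:zeta}
e^{-C\zeta(\theta_r)}\le e^{-n(\kappa_r-\kappa_1)}\lesssim e^{-c_0\zeta(\theta_r)},\qquad r\ge2.
\end{equation}
Note that $\frac12\le\zeta(\tau_0)\le1$, that $\zeta(\theta)/\theta$ increases, and that $\zeta(\theta)/\theta^2$ decreases.

\emph{Upper bound.} If $u_r>\pi$, then $r\ge2$ and $\tau<1$. So $\tau\ge\tau_0$ and $\zeta(\theta_r)\ge u_r/2$. Hence $e^{-n(\kappa_r-\kappa_1)}\lesssim e^{-c_0u_r/2}$ for every $r$. The $u_r$ are equally spaced, with spacing $\pi/((j+1)\tau)\le\pi$. The sum in \eqref{eq:sum} is therefore
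\[
\lesssim\tau^2Z(q)\sum_r(u_r+u_r^3)e^{-c_0u_r/2}\lesssim j\tau^3Z(q).
\]

\emph{Lower bound.} Keep only the indices $r_0/2\le r\le r_0$, where $r_0=\lceil j\tau/2\rceil$. Their number is $\asymp j\tau$, and they satisfy $\theta_r\asymp\tau$ and $\theta_r\le\pi/2$. If one of them is at least $2$, then $j\tau>2$. This forces $\tau<2\tau_0$, and so $\zeta(\theta_r)\lesssim1$. By \eqref{eq:Z} and \eqref{eq:zeta}, each retained term is $\gtrsim\tau^2Z(q)$.

Thus $S_j^{-1}(t,t')\asymp\tau^3Z(q)e^{-n\kappa}=E_j(t,t')$.
\end{proof}

To compare with \eqref{eq:old}, suppose that $\mu\ge1$. Then $q\asymp\mu$, and $e^\kappa=\mu+\xi$ for some $\xi\in[1,4]$. Theorem~\ref{thm:uniform} says that a fill-in entry of level $\ell$ in a column on line $j$ has magnitude
\begin{equation}\label{eq:compare}
\asymp\ \delta^{2(\ell+1)}h\ \cdot\ \frac{\sqrt b}{(b+\xi\delta^2)^{\ell+1}}\ \min\Big\{1,\ \frac1j+\sqrt{\frac b{\ell\delta^2}}\Big\}^3.
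\end{equation}
By Lemma~\ref{lem:mono}, this recovers \eqref{eq:old} at each fixed level for any $b$ lying between two positive constants. It also shows how far the order \eqref{eq:old} is uniform. For $b=1$ and $\delta\le1$, the extra factor in \eqref{eq:compare} is bounded above, and it is bounded away from zero if and only if $\ell\delta^2$ is bounded. So \eqref{eq:old} holds for all entries with common constants if and only if $\eps N^{3/2}$ is bounded.

As an illustration only, ignore the constants in Theorem~\ref{thm:uniform}, and take $b=1$, $N=512$ and $\eps=10^{-3}$. For large $j$ we have $\kappa\approx1.729$, and the estimates cross $2^{-1022}$ near $n=401$. This suggests about $510\cdot110^2\approx6.2\times10^6$ smaller entries. The subnormals and underflow-zeros in \cite[Table~1]{NM} total $6{,}320{,}575$.

When $\delta$ is small, the factor $b^{-(\ell+1)}$ has a natural replacement for non-separable $b$. Put $\rho(v)=\eps^2/a(v,v)$ and $\bar\rho=\max\rho$, so that $\bar\rho\le\delta^2/\beta^2$ if $b\ge\beta^2$. For a fill-in entry in column $v=(i,j)$, define
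\[
\Pi=\sqrt{a(v,v)}\prod_{s=t}^i\rho(s,j)\quad\text{for }P_t,\qquad
\Pi=\sqrt{a(v,v)}\,\rho(v)\prod_{s=i}^t\rho(s,j-1)\quad\text{for }Q_t.
\]

\begin{theorem}\label{thm:variable}
On a uniform mesh, suppose that $b(x,y)\le e^{\Lambda|y-y'|}b(x,y')$ for all $x,y,y'$ and some $\Lambda\ge0$, and that $6e^\Lambda\bar\rho\le1$. Then the magnitude of each fill-in entry lies between $\Pi$ and $6e^\Lambda\exp(6e^\Lambda\bar\rho\,n)\,\Pi$.
\end{theorem}
\begin{proof}
We have $\frac12a(v,v)\le(AV)(v)\le a(v,v)$. By \eqref{eq:column}, $P_t$ and $Q_t$ are, respectively, $V(t,j)$ and $V(t,j-1)$ multiplied by $\rho(v)\sqrt{a(v,v)}$ and by a number in $[1,\sqrt2]$. At a node before $v$, the value of $V$ is $\rho$ times the sum of its four neighbouring values. Keeping one neighbour at each step gives the lower bounds.

For the upper bounds, note that $\rho(s,r)\le e^{\Lambda h|r-r'|}\rho(s,r')$. Put $\gamma=(1-3e^\Lambda\bar\rho)^{-1}$, so that $\gamma\le\min\{2,\exp(6e^\Lambda\bar\rho)\}$. For $1\le s\le i$ and $1\le r\le j$, define
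\[
W(s,r)=\prod_{s'=s}^{i-1}\gamma e^{\Lambda h(j-r)}\rho(s',j),
\]
and let $W=0$ elsewhere. Consider such a node with $s<i$. The value at its right neighbour is at most $W(s,r)/(\gamma\rho(s,r))$. The other three neighbouring values sum to at most $(\frac13+1+e^\Lambda)W(s,r)\le3e^\Lambda W(s,r)$. Since $1/\gamma+3e^\Lambda\bar\rho=1$, it follows that $AW\ge0$ at this node. On the line $s=i$ we have $W=1\ge V$, and $V$ vanishes on the other three sides of the rectangle. The maximum principle gives
\[
V(t,j)\le W(t,j)=\gamma^n\prod_{s=t}^{i-1}\rho(s,j).
\]

For $Q_t$, apply the mirror image of this argument on the rectangle $s>i$, $r\le j-1$, with $j-1$ in place of $j$. On the line $s=i$ we now have $V(i,r)\le4\rho(i,r)\le4e^\Lambda\rho(i,j-1)$. Hence $V(t,j-1)\le4e^\Lambda\gamma^n\prod_{s=i}^t\rho(s,j-1)$.
\end{proof}

In particular, under these hypotheses and for fixed $\Lambda$ and $\beta>0$, the product $\Pi$ gives all fill-in entries up to constants when $\eps N^{3/2}$ is bounded.

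\subsection{Distribution of fill-in entries on boundary layer-adapted meshes}\label{sec:shishkin}

We use the same Shishkin mesh in both directions. It has either one layer region with $N/2$ equal intervals, or two with $N/4$ equal intervals each. A layer region adjoins an end of $[0,1]$ and has width $\gamma_0\eps\ln N\le1/4$, where $\gamma_0>0$ is fixed. The remainder is divided into $N/2$ equal intervals. The fine and coarse widths satisfy $h_f\le1/N\le h_c$, so the mesh is unimodal. For an entry $P_t$ or $Q_t$, let $n_f$ and $n_c$ be the numbers of fine and coarse intervals between $x_t$ and $x_i$. Constants in this section may depend on $\gamma_0$, $\beta$ and $b_{\max}$.

\begin{theorem}\label{thm:shishkin}
On these meshes, let $N\ge4$, $\eps\le1/N$ and $0<\beta^2\le b\le b_{\max}$.
\begin{enumerate}
\item[(i)] If $b$ is constant, each fill-in entry $l$ satisfies
\[
\ln(1/|l|)=n_c\kappa_c+n_f\kappa_f+\Oh(\ln(1/\eps)),
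\]
where $2\cosh\kappa_c=2+h_c^2\lambda$ and $2\cosh\kappa_f=2+h_f^2\lambda$. Here $\lambda=\lambda_{j,1}$ for $P_t$ and $\lambda=\lambda_{j-1,1}$ for $Q_t$, computed with $b_1=0$.
\item[(ii)] For general $b$, put $\kappa_0=\ln(1+\beta^2/(\eps N)^2)$. There is a constant $C_1$ such that, for $\Theta\ge C_1\ln(1/\eps)$, the proportion of the non-zero entries of $L$ with magnitude below $e^{-\Theta}$ is
\[
\varrho+\Oh\Big(\frac1\Theta+\frac\Theta{N\kappa_0}\Big).
\]
Here $\varrho=3/4$ with one layer region, and $\varrho=7/8$ with two.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Call a quantity \emph{moderate} if it lies between $\eps^C$ and $\eps^{-C}$ for a constant $C$. The mesh widths and $N$ are moderate. Hence so are $\alpha$, all the eigenvalues, and the values of $c$, $G$, $D$ and $I$ in Theorem~\ref{thm:main}.

The weight $w_{j,1}$ is moderate too. Indeed, $w_{j,1}\le1/\bar k_j$. In the other direction, take $\psi_1$ positive and extend it by zero at $y_0$ and $y_{j+1}$. Its piecewise linear interpolant is concave, and the normalisation makes its maximum at least $1$. So $\psi_1(j)\ge k_{j+1}$.

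As $\phi^s_t$ decreases with $s$, Theorem~\ref{thm:main} now shows that $|l|/\phi_t^\lambda$ is moderate. By the maximum principle, $\phi^\lambda$ increases towards the index $i$ from either side. By its difference equation, the ratio of adjacent interior values is moderate. Suppose it takes the values $f_0\le\dots\le f_r$ across $r$ equal intervals between $x_t$ and $x_i$, and let $\kappa$ be the corresponding one of $\kappa_c,\kappa_f$. Then
\[
f_r=\frac{f_1\sinh r\kappa-f_0\sinh(r-1)\kappa}{\sinh\kappa},\qquad\text{so}\qquad\tfrac12f_0e^{(r-1)\kappa}\le f_r\le rf_1e^{(r-1)\kappa}.
\]
Since $e^\kappa$ is moderate, so is $e^{r\kappa}f_0/f_r$. There are at most three such stretches, which proves (i).

(ii) By Lemma~\ref{lem:mono}, we may bound entries from above using $b\equiv\beta^2$ and from below using $b\equiv b_{\max}$. In the first case $\kappa_c\ge\ln(1+h_c^2\lambda)\ge\kappa_0$. So, for $C_1$ large enough, (i) shows that a fill-in entry is below $e^{-\Theta}$ whenever $n_c\ge n_0:=2\Theta/\kappa_0$.

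In the second case, test the Rayleigh quotient with the hat function on $[0,y_{j+1}]$ that peaks at $y_r$, where $r=\lceil j/2\rceil$. The trapezoidal rule overestimates the integral of its square, so
\[
\lambda_{j,1}\le\frac{b_{\max}}{\eps^2}+\frac3{y_r(y_{j+1}-y_r)}\le\frac{b_{\max}}{\eps^2}+\frac{12}{(jh_f)^2}.
\]
As $\kappa_f\le h_f\sqrt\lambda$, we get $n_f\kappa_f=\Oh(\ln N+N/j)$. So, for suitable $C_1$ and $C_2$, a fill-in entry exceeds $e^{-\Theta}$ whenever $n_c=0$ and $j\ge C_2N/\Theta$.

It remains to count. Apart from $\Oh(N^2)$ exceptions, the non-zero entries are fill-in entries and correspond one-to-one to the triples $(t,i,j)\in\{1,\dots,m\}^3$. The pairs $(t,i)$ with $n_c=0$ form a proportion $1/4+\Oh(1/N)$ with one layer region, and $1/8+\Oh(1/N)$ with two. The pairs with $1\le n_c<n_0$ form a proportion $\Oh(n_0/N)$. The lines with $j<C_2N/\Theta$ form a proportion $\Oh(1/\Theta)$. Finally, $1/N=\Oh(n_0/N)$, because $\kappa_0=\Oh(\ln(1/\eps))$.
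\end{proof}

Part (i) applies to every mesh line, inside or outside the layers. In \cite[\S2.3]{NM}, the number of underflow-zeros on a Shishkin mesh was found to be about three quarters of that on a uniform mesh. This is consistent with part (ii) for one layer region, although the layout of that mesh is not specified and those counts refer to computed entries.

\section{Conclusions}

For separable $b\ge0$, Theorem~\ref{thm:main} determines each entry of the Cholesky factor, for all $\eps$ and $N$, up to a constant that is absolute whenever the mesh in $y$ is unimodal. This extends the estimate of \cite{NM} to all levels, to all values of $\eps$ and to layer-adapted meshes. On uniform meshes with constant $b$, Theorem~\ref{thm:uniform} gives the exact decay rate together with the algebraic and boundary factors.

Some questions are not settled here. For non-separable $b$ we have the comparison bounds from Lemma~\ref{lem:mono}, together with Theorems~\ref{thm:variable} and \ref{thm:shishkin}(ii), but no estimate up to constants in every regime. We have also not analysed fill-reducing orderings, or the effect of rounding on the computed factor.

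\begin{thebibliography}{99}
\bibitem{BS} M. Benzi and V. Simoncini, Decay bounds for functions of Hermitian matrices with banded or Kronecker structure, \emph{SIAM J. Matrix Anal. Appl.} 36 (2015); arXiv:1501.07376.
\bibitem{CSV} C. Canuto, V. Simoncini and M. Verani, On the decay of the inverse of matrices that are sum of Kronecker products, \emph{Linear Algebra Appl.} 452 (2014); arXiv:1312.6631.
\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, \emph{Math. Comp.} 43 (1984), 491--499.
\bibitem{KSW} I. Krishtal, T. Strohmer and T. Wertz, Localization of matrix factorizations, \emph{Found. Comput. Math.} 15 (2015); arXiv:1305.1618.
\bibitem{KMR} M. Kwa\'snicki, J. Ma{\l}ecki and M. Ryznar, Suprema of L\'evy processes, \emph{Ann. Probab.} 41 (2013), 2047--2065.
\bibitem{MM} S. MacLachlan and N. Madden, Robust solution of singularly perturbed problems using multigrid methods, \emph{SIAM J. Sci. Comput.} 35 (2013), A2225--A2254.
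\bibitem{Meurant} G. Meurant, A review on the inverse of symmetric tridiagonal and block tridiagonal matrices, \emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 707--728.
\bibitem{MS} E. Michta and G. Slade, Asymptotic behaviour of the lattice Green function, arXiv:2101.04717.
\bibitem{NM} T. A. Nhan and N. Madden, Cholesky factorisation of linear systems coming from finite difference approximations of singularly perturbed problems, in \emph{BAIL 2014}, Lect. Notes Comput. Sci. Eng. 108, Springer, 2015; arXiv:1504.01904.
\bibitem{NM2} T. A. Nhan and N. Madden, An analysis of diagonal and incomplete Cholesky preconditioners for singularly perturbed problems on layer-adapted meshes, \emph{J. Appl. Math. Comput.} 65 (2021).
\end{thebibliography}

\end{document}
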